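# Study on the Compatibility of the Oracle Property and the Grouping Effect in Adaptive Elastic Net Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Adaptive elastic net logistic regression (AEN-LR) is recommended for two reasons: it has the oracle property, and it keeps correlated predictors together. These two claims have been established separately. We determine exactly which tuning sequences give both, in fixed dimension and with arbitrarily high correlation inside groups. For weight exponent γ, such a sequence exists if and only if the smallest nonzero coefficient is of larger order than $n^{-\alpha}$, where $\alpha=\min\{1/4,\gamma/(2\gamma+2)\}$. The exponent 1/4 cannot be improved by data-driven tuning, repeated reweighting, or a concave selection penalty. We then replace the ridge term by a convex logarithmic penalty and obtain both properties at the optimal order $n^{-1/2}$. The new estimator also recovers the signs in high dimension, even when the active columns are linearly dependent.*

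**Keywords:** Logistic regression, Adaptive elastic net, Oracle property, Grouping effect, Nearly singular design

## 1. Introduction

Let $X$ be a deterministic $n\times d$ matrix with rows $x_i^T$. Let $y_i\in\{0,1\}$ be independent labels with $P(y_i=1)=\sigma(x_i^T\beta_0)$, where $\sigma(t)=1/(1+e^{-t})$. Logistic regression estimates $\beta_0$ from the loss

$$l(\beta)=\sum_{i=1}^n\left[\log(1+e^{x_i^T\beta})-y_ix_i^T\beta\right].\tag{1}$$

When $\beta_0$ is sparse, a penalty is added to (1). Fan and Li [1] asked such estimators to have the oracle property, and Zou [2] obtained it with the adaptive lasso. Zou and Hastie [3] showed that a ridge term gives similar coefficients to similar predictors, which is called the grouping effect. Zou and Zhang [4] and Ghosh [5] combined the two penalties. Hua, Zhao and Lian [6] gave an oracle theorem and a grouping theorem for the logistic version. Two gaps separate those theorems.

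a) The oracle theorem of [6] assumes that the ridge parameter $\lambda_2$ tends to zero, while the grouping bound has a factor $1/\lambda_2$.

b) The oracle theorem assumes a nonsingular information matrix, which excludes correlations tending to one. The grouping theorem allows such correlations, but assumes that both predictors have already been selected with the same sign.

Other oracle theorems, including the high-dimensional ones [4,7], also require well-conditioned active columns. The selection results for the elastic net in [8,9,10] do not give efficiency. Knight [11] derived limit laws for shrinkage estimators in nearly singular designs. To our knowledge, none of this work addresses the following question: **when does a single tuning of AEN-LR give both the oracle property and the selection of whole groups?**

We answer it with necessary and sufficient conditions, and then show how to remove the limitation they reveal. Section 2 defines the estimators, Section 3 states and proves the results, and Section 4 concludes.

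## 2. The Adaptive Elastic Net and the Barrier Elastic Net

Fix $\gamma>0$, and let $\lambda_1\ge0$ and $\lambda_1^*,\lambda_2>0$. AEN-LR computes a pilot $\tilde\beta$ and a final estimate $\hat\beta$:

$$\tilde\beta=\operatorname{argmin}\{l(\beta)+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2\},\qquad 
\hat\beta=\operatorname{argmin}\Big\{l(\beta)+\lambda_1^*\sum_jw_j|\beta_j|+\lambda_2\|\beta\|^2\Big\}.\tag{2}$$

Here $\|\cdot\|$ is the Euclidean norm and $w_j=|\tilde\beta_j|^{-\gamma}$. An infinite weight forces $\hat\beta_j=0$.

The ridge term has the same curvature everywhere, so curvature strong enough to hold a weak group together also biases the large coefficients. This suggests using instead

$$\phi(t)=|t|-\tau\log(1+|t|/\tau),\qquad \phi'(t)=\frac{t}{\tau+|t|},\qquad\tau>0.$$

Up to scale, this is Fair's loss from robust regression [12]. It is strictly convex, its slope is bounded, and its curvature is concentrated near zero. We define the *barrier elastic net* by

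$$\begin{aligned}
\tilde\beta&=\operatorname{argmin}\Big\{l(\beta)+\lambda_1\|\beta\|_1+\lambda_2\sum_j\phi(\beta_j)\Big\},\\
\hat\beta&=\operatorname{argmin}\Big\{l(\beta)+\lambda_2^*\sum_j\phi(\beta_j):\ \beta_j=0\text{ whenever }|\tilde\beta_j|\le\tau\Big\}.
\end{aligned}\tag{3}$$

Both problems in (3) are convex. Neither (2) nor (3) is told which predictors form a group.

## 3. The Properties of the Two Estimators

The design, the true coefficients and the tuning parameters may depend on $n$. Write $A=\{j:\beta_{0j}\ne0\}$, and let $b=b_n\in(0,1]$ be a signal level. Until Section 3.3, $d$ and $A$ are fixed. We write "w.h.p." for "with probability tending to one".

Given a partition of the predictors into groups, let $\Pi$ be the orthogonal projection onto the vectors that are constant on each group. A sequence of models is *admissible* if there are constants $M,\kappa>0$ such that, for all large $n$ and some partition:

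**(B1)** $|x_{ij}|\le M$, $\|\beta_0\|_1\le M$, and $|\beta_{0j}|\ge b$ for $j\in A$.

**(B2)** $X^TX\succeq\kappa n\Pi$.

**(B3)** $\beta_0$ is constant on each group.

Condition (B2) only makes the group totals estimable. Columns in one group may be identical, nearly identical or orthogonal. The sequence is *regular* if the groups can be taken to be singletons, so that $X^TX\succeq\kappa nI$.

**Definition 1.** An estimator has the *oracle property at level $b$* if, along every regular sequence,

$$P(\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0)\to1,\qquad H_A^{1/2}(\hat\beta_A-\beta_{0A})\xrightarrow{d}N(0,I),$$

where $H_A$ is the $A\times A$ block of $\nabla^2l(\beta_0)$. It has the *grouping property at level $b$* if the first limit holds along every admissible sequence.

Thus the grouping property says that each active group enters as a whole, with the correct sign, and each null group stays out.

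Put $\varepsilon=y-Ey$ and $\xi=X^T\varepsilon=-\nabla l(\beta_0)$. The derivative $\sigma'$ is bounded below on bounded intervals. So under (B1), for each $R$ there is $c=c(M,R)>0$ such that

$$u^T\nabla l(\beta_0+u)\ \ge\ l(\beta_0+u)-l(\beta_0)\ \ge\ c\|Xu\|^2-\xi^Tu\qquad(\|u\|_1\le R).\tag{4}$$

### 3.1 The exact tuning conditions

Define

$$\nu=1+\frac{\lambda_1}{\sqrt n},\qquad \mu=\frac1{\lambda_1+\sqrt{\lambda_2}}+\frac{\lambda_1}{n},\qquad \Gamma=\frac{\lambda_1^*}{\lambda_2b^{\gamma+1}}.$$

In the proof, $\mu$ is the worst-case size of a null pilot coefficient, and $\Gamma$ measures how much the weights amplify pilot errors inside a group.

**Theorem 1 (compatibility).** Let $d\ge5$ and let the tuning parameters be deterministic. AEN-LR has both the oracle property and the grouping property at level $b$ if and only if

**(T1)** $\lambda_2+\lambda_1^*b^{-\gamma}=o(\sqrt n)$,

**(T2)** $\nu(1+\Gamma)=o(b\sqrt{\lambda_2})$,

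**(T3)** $\sqrt n\,\mu^\gamma(1+\nu\Gamma)=o(\lambda_1^*)$.

In that case $\hat\beta_j/\beta_{0j}\xrightarrow{p}1$ for all $j\in A$, along every admissible sequence.

**Proof of sufficiency.** Let $Z$ be the norm of the projection of $\varepsilon$ onto the column space of $X$. Then $EZ^2\le d/4$ and $\xi^Tu\le Z\|Xu\|$. For any vector $g$ that is constant on groups, (B2) gives

$$|g^Tu|\le\|g\|\,\|Xu\|/\sqrt{\kappa n}.\tag{5}$$

Take $g=\lambda_1\operatorname{sgn}\beta_0+2\lambda_2\beta_0$. For $\|u\|\le1$, moving from $\beta_0$ to $\beta_0+u$ increases the pilot objective by at least

$$c\|Xu\|^2-(Z+O(\nu))\|Xu\|+\lambda_1\|u_{A^c}\|_1+\lambda_2\|u\|^2\ \ge\ \lambda_1\|u_{A^c}\|_1+\lambda_2\|u\|^2-O_p(\nu^2),$$

uniformly in $u$. Since $\nu^2=o(\lambda_2)$, this is positive on the unit sphere w.h.p. By convexity the minimizer lies inside the sphere. Hence

$$\|\tilde\beta-\beta_0\|=O_p(\nu/\sqrt{\lambda_2})=o_p(b),\qquad 
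\|\tilde\beta_{A^c}\|=O_p\big(\min\{\nu^2/\lambda_1,\nu/\sqrt{\lambda_2}\}\big)=O_p(\mu).\tag{6}$$

The last equality follows by treating $\lambda_1\le\sqrt n$ and $\lambda_1>\sqrt n$ separately. Note that (6) uses only $\lambda_2=o(\sqrt n)$ and $\nu=o(b\sqrt{\lambda_2})$.

For $j\in A$, the mean value theorem gives

$$\lambda_1^*w_j=\lambda_1^*|\beta_{0j}|^{-\gamma}+f_j,\qquad \|f\|=O_p(\nu\Gamma\sqrt{\lambda_2}).$$

Restrict the second problem in (2) to vectors supported on $A$. Apply (5) with $g_j=\lambda_1^*|\beta_{0j}|^{-\gamma}\operatorname{sgn}\beta_{0j}+2\lambda_2\beta_{0j}$ on $A$ and $g_j=0$ elsewhere. By (T1), $\|g\|=o(\sqrt n)$. For $\|u\|\le1$ the restricted objective therefore increases by at least

$$c\|Xu\|^2-(Z+o(1))\|Xu\|-\|f\|\|u\|+\lambda_2\|u\|^2\ \ge\ \frac c2\|Xu\|^2+\frac{\lambda_2}2\|u\|^2-O_p\big((1+\nu\Gamma)^2\big).$$

By (T2) and convexity, its minimizer $\beta_0+\hat u$ satisfies $\|\hat u\|=o_p(b)$ and $\|X\hat u\|=O_p(1+\nu\Gamma)$. For $j\notin A$,

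$$|\partial_jl(\beta_0+\hat u)|\le|\xi_j|+M\sqrt n\|X\hat u\|/4=O_p\big(\sqrt n(1+\nu\Gamma)\big).$$

By (6) and (T3), this is less than $\lambda_1^*w_j$ w.h.p. The KKT conditions then give $\hat\beta=\beta_0+\hat u$. This proves sign consistency and the convergence of the ratios.

Finally, (T1) gives $\nabla_Al(\hat\beta)=o_p(\sqrt n)$, so $(H_A+o_p(n))\hat u_A=\xi_A+o_p(\sqrt n)$. Along a regular sequence the eigenvalues of $H_A$ have order $n$, and Lindeberg's theorem gives asymptotic normality.

**Proof of necessity.** We use block designs. Put $N=\lfloor n/d\rfloor$. Given linear forms $\eta_1(\beta),\dots,\eta_d(\beta)$, take $N$ rows with linear predictor $\eta_k$ for each $k$, and make the remaining rows zero. Unspecified forms are $\eta_k=\beta_k$, and unspecified true coefficients are zero. In every design below, all columns have norm $\sqrt N$.

Let $\bar y_k$ be the mean label in block $k$, and put $R_k(\beta)=N(\bar y_k-\sigma(\eta_k(\beta)))$ and $e_k=R_k(\beta_0)$. Then

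$$-\nabla l=\sum_kR_k\nabla\eta_k,\qquad R_k=e_k-Nv_k\,\eta_k(\beta-\beta_0),\tag{7}$$

where $v_k\in(0,1/4]$ is a value of $\sigma'$ between $\eta_k(\beta_0)$ and $\eta_k(\beta)$. The $e_k$ are independent centered binomial variables.

*Step 1: condition (T1).* Take $\eta_k=\beta_k$ for all $k$. The laws of the data under $\beta_0=(1,b)$ and $\beta_0=(1,0)$ have Kullback–Leibler divergence at most $nb^2/8$. Sign consistency under both forces this divergence to tend to infinity. Thus, **for any estimator**, the oracle property requires

$$b\sqrt n\to\infty.\tag{8}$$

Under $\beta_0=(1,b)$, stationarity gives, w.h.p. for $j=1,2$,

$$N(\sigma(\hat\beta_j)-\sigma(\beta_{0j}))=e_j-(\lambda_1^*w_j+2\lambda_2\hat\beta_j).$$

After division by $\sqrt{N\sigma'(\beta_{0j})}$, this reads $G_n=G_n'-W_n$, where $W_n\ge0$ w.h.p. and both $G_n$ and $G_n'$ converge in law to $N(0,1)$. Hence $E(\arctan G_n'-\arctan G_n)\to0$, and tightness gives $W_n\xrightarrow{p}0$.

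For $j=1$ this yields $\lambda_2=o(\sqrt n)$. For $j=2$ it yields $\lambda_1^*b^{-\gamma}=o(\sqrt n)$, because $|\tilde\beta_2|\le|\operatorname{logit}\bar y_2|\le2b$ w.h.p.

*Step 2: condition (T2).* Write $S=\beta_1+\beta_2$ and $D=\beta_1-\beta_2$. Consider the model

$$\eta_1=aS,\quad \eta_2=\delta D,\quad \eta_3=\beta_3+T\delta D,\quad a=\sqrt{1-(1+T^2)\delta^2},\quad\beta_0=(b,b,1).\tag{9}$$

For fixed $T$ and $\delta\to0$ it is admissible with the group $\{1,2\}$, since $S=\eta_1/a$ and $\beta_3=\eta_3-T\eta_2$.

Fix $T\ge1$, and take $h=\max\{\lambda_2,b^{-2}\}$ and $\delta=\sqrt{h/N}$. By Step 1, $\delta\to0$. The event $e_2\in[T\sqrt n,2T\sqrt n]$ has probability bounded away from zero for large $n$. So it contains an outcome at which also

$$0<\operatorname{logit}\bar y_1\le3ab,\qquad \tfrac12\le\operatorname{logit}\bar y_3\le2,\qquad \operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0.$$

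Fix such an outcome. The stationarity equations at $\hat\beta$ are

$$aR_1+\delta(R_2+TR_3)=p_1,\qquad aR_1-\delta(R_2+TR_3)=p_2,\qquad R_3=p_3,\tag{10}$$

with $p_j=\lambda_1^*w_j+2\lambda_2\hat\beta_j>0$. Hence $R_1,R_3>0$ and $|\hat D|\le\hat S\le3b$. Subtracting the second equation from the first and using (7), we obtain

$$\lambda_1^*(w_2-w_1)+2T\sqrt h\le6\lambda_2b+\tfrac32hb\le8hb.\tag{11}$$

The first three pilot coefficients are nonzero, because their weights are finite. So the pilot satisfies (10) with $p_j=p(\tilde\beta_j)$, where $p(t)=\lambda_1\operatorname{sgn}t+2\lambda_2t$ is odd and strictly increasing. For the rest of this step, $R_k$ is evaluated at the pilot. Then $R_1$ has the sign of $\tilde S$, and $R_2+TR_3$ has the sign of $\tilde D$.

If $\tilde S\le0$, then $R_1\ge N(\bar y_1-\frac12)>0$, a contradiction. Thus $0<\tilde S\le3b$. If $\tilde D\le0$, then $R_2>0$. Also $R_3>0$, either because $\tilde\beta_3>0$ or because $\eta_3<0$. This is again a contradiction.

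Thus $\tilde\beta_1>|\tilde\beta_2|$ and $w_2>w_1$. Now (11) gives $T\le4b\sqrt h$ for large $n$. Since $T$ is arbitrary, $b^2\lambda_2\to\infty$ and eventually $h=\lambda_2$.

Next we show $\tilde\beta_3>0$. Otherwise $R_3<0$, which forces $T\delta\tilde D>1/2$. It also forces $R_2>0$, and hence $\delta\tilde D<\operatorname{logit}\bar y_2\to0$, a contradiction. It follows that $0<\tilde\beta_3\le2$ and $\lambda_1\le R_3\le\lambda_1+4\lambda_2$.

We may also assume $\tilde\beta_2>0$. To see this, pass to a subsequence on which $\nu$ is bounded or tends to infinity. In the first case (6) applies, and we add $\tilde\beta_2>0$ to the requirements on the outcome. In the second case, $\tilde\beta_2<0$ would give

$$\lambda_1\le\delta(R_2+TR_3)\le\delta T(2\sqrt n+\lambda_1+4\lambda_2)=o(\lambda_1).$$

Consequently

$$\lambda_2\tilde D=\delta(R_2+TR_3)\ge T\nu\sqrt{\lambda_2}-\lambda_2\tilde D/4,$$

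so $\tilde D\ge T\nu/(2\sqrt{\lambda_2})$. We also have $\tilde D\le3b$ and $w_2-w_1\ge\gamma(3b)^{-\gamma-1}\tilde D$. Together with (11), these give

$$T\nu(1+\Gamma)\le C_\gamma b\sqrt{\lambda_2},$$

where $C_\gamma$ depends only on $\gamma$. Since $T$ is arbitrary, (T2) follows. In particular, (6) is now available.

*Step 3: condition (T3).* We add a null pair that is correlated with the difference of the first two columns. Write $U=\beta_4+\beta_5$ and $V=\beta_4-\beta_5$. Fix $T\ge40$, take $\delta=\sqrt{\lambda_2/N}$, and modify (9) by setting

$$\eta_2=\delta D-U/2,\qquad\eta_4=a'U,\qquad\eta_5=\zeta V,$$

$$\zeta=\tfrac12\min\{1,(\lambda_1+\sqrt{\lambda_2})/\sqrt n\},\qquad a'=\sqrt{3/4-\zeta^2}.$$

This model is admissible with groups $\{1,2\}$ and $\{4,5\}$. Equations (10) are unchanged, and the negative derivatives of $l$ in coordinates 4 and 5 are

$$-R_2/2+a'R_4\pm\zeta R_5.\tag{12}$$

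As before, for large $n$ we can fix an outcome with

$$e_2,e_5\in[T\sqrt n,2T\sqrt n],\quad e_4\ge5T\sqrt n,\quad\|\tilde\beta-\beta_0\|\le b/10,\quad \operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0,\quad\hat S\le3b.$$

At both estimates $|\eta_2|,|\eta_4|\le1/2$, so $v_2,v_4\in[1/5,1/4]$.

First consider the pilot, and put $x=N\delta\tilde D$ and $z=N\tilde U$. By (10), $x=R_2+TR_3$ and $R_3\ge\lambda_1$. By the KKT conditions, the average of the two quantities in (12) is at most $\lambda_1+\lambda_2\le\nu\sqrt n$. Using (7), we get

$$(1+v_2)x\ge T\nu\sqrt n+v_2z/2,\qquad Kz\ge v_2x/2-\nu\sqrt n,$$

where $K=v_2/4+v_4a'^2\in[0.15,0.25]$. Eliminating $z$ gives

$$\Big(1+v_2-\frac{v_2^2}{4K}\Big)x\ge(T-1)\nu\sqrt n.$$

The coefficient of $x$ lies in $[1,5/4]$, so

$$x\ge T\nu\sqrt n/2,\qquad z\ge T\nu\sqrt n/10.\tag{13}$$

Let $q=\max\{|\tilde\beta_4|,|\tilde\beta_5|\}$. By (13), $q\ge T\nu/(20\sqrt n)$. Subtracting the KKT conditions for coordinates 4 and 5 gives $\zeta R_5\le\lambda_1+2\lambda_2q$. Hence

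$$q(2\lambda_2+n\zeta^2/2)\ge T\zeta\sqrt n-\lambda_1.$$

If $\lambda_1+\sqrt{\lambda_2}\le\sqrt n$, this implies $q\ge T/(20(\lambda_1+\sqrt{\lambda_2}))$. Otherwise the same inequality follows from the first bound on $q$. Since also $\lambda_1/n\le\nu/\sqrt n$, we conclude that $q\ge T\mu/40$.

Now consider the final estimate. By (13),

$$Q:=\frac{\lambda_1^*(w_2-w_1)}{2\delta}\ge\gamma2^{-\gamma-2}\,\Gamma x\ge\gamma2^{-\gamma-2}\,\nu\Gamma\sqrt n.$$

Put $\hat x=N\delta\hat D$. Equations (7) and (10) give $\hat x=R_2+TR_3+Q$ and $R_2=e_2-v_2\hat x$. Thus $v_2\hat x\ge Q/6$, and both quantities in (12) are at least

$$Q/12-e_2/2+a'e_4-\zeta e_5\ge Q/12+\sqrt n.$$

Since $\hat\beta_4=\hat\beta_5=0$, the KKT conditions require

$$\lambda_1^*(T\mu/40)^{-\gamma}\ge\lambda_1^*q^{-\gamma}\ge c_\gamma\sqrt n(1+\nu\Gamma),$$

where $c_\gamma>0$ depends only on $\gamma$. Since $T$ is arbitrary, (T3) follows. ∎

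**Corollary 1 (the signal threshold).** Let $d\ge5$. AEN-LR has a deterministic tuning with both properties at level $b$ if and only if

$$b\,n^{\alpha}\to\infty,\qquad \alpha=\min\Big\{\frac14,\ \frac{\gamma}{2\gamma+2}\Big\}.$$

**Proof.** Conditions (T1) and (T2) give $b^2\sqrt n\to\infty$. Conditions (T1) and (T3) give $\mu^\gamma=o(b^{\gamma+1})$. Since $\mu\ge1/(2\sqrt n)$ eventually, we also have $b^{\gamma+1}n^{\gamma/2}\to\infty$.

Conversely, suppose $t^3:=\min\{b^2\sqrt n,\ b^{\gamma+1}n^{\gamma/2}\}\to\infty$. Take

$$\lambda_1=\sqrt n,\qquad\lambda_2=\sqrt n/t,\qquad\lambda_1^*=t\,n^{(1-\gamma)/2}.$$

Then $\nu=2$, $\mu\le2/\sqrt n$, $\Gamma\le1/t$ and $b^2\lambda_2\ge t^2$. These imply (T1)–(T3). ∎

For comparison, the conditions of [4] for the oracle property alone, in least squares with fixed $d$, can be met whenever $b\sqrt n\to\infty$.

Theorem 1 also matters for strong signals. Every tuning with $\lambda_2\to0$, as assumed in the oracle theorem of [6], violates (T2). For constant $b$ and $\lambda_1=O(\sqrt n)$, condition (T2) becomes

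$$\lambda_2\to\infty,\qquad\lambda_1^*=o(\lambda_2^{3/2}).$$

For example, with $\gamma=1$, $\lambda_1=\sqrt n$, $\lambda_2=n^{1/5}$ and $\lambda_1^*=n^{2/5}$, the pilot keeps every active group by (6), but the adaptive step can break one up.

### 3.2 The limitation of the ridge term

The exponent $1/4$ limits a much larger family of estimators. Start from $\beta^{(0)}=0$, and let $\beta^{(m)}$ be a global minimizer of

$$l(\beta)+\sum_j\int_0^{|\beta_j|}\psi_m\big(x,|\beta_j^{(m-1)}|\big)\,dx+\lambda_2^{(m)}\|\beta\|^2.\tag{14}$$

Here $\lambda_2^{(m)}\ge0$, and $\psi_m$ takes values in $[0,\infty]$ and is nonincreasing in each argument. We call the output after a finite number of steps a *ridge hybrid*. The functions $\psi_m$, the parameters $\lambda_2^{(m)}$ and the number of steps may depend on the data in any measurable way.

This family contains AEN-LR, its version with weights $(|\tilde\beta_j|+1/n)^{-\gamma}$, its multi-step version [13], Mnet [14] and SCAD with a ridge term. Each may be tuned by cross-validation.

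**Theorem 2 (the quarter-power limit).** Suppose $bn^{1/4}\to t<\infty$. Consider model (9) with $d=3$ and $\delta=n^{-1/4}$. For a ridge hybrid, put $P_n=P(\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0)$. Let $\Phi$ be the standard normal distribution function.

1. If $T=0$ and $\sqrt{N\sigma'(1)}(\hat\beta_3-1)\xrightarrow{d}N(0,1)$, then $\limsup P_n\le2\Phi(t/\sqrt3)-1$.
2. If $T>20t$, then $\limsup P_n\le\Phi(t/\sqrt3)$, with no efficiency assumption.

**Proof.** We work on the event $\bar y_3\ge\sigma(1/2)+0.1$, which holds w.h.p. Suppose the three final coefficients are positive, and let $\lambda_2$ be the last ridge parameter.

The integral in (14) is concave in $\beta_j>0$, so at a minimizer its one-sided derivatives must agree. Thus (10) holds with

$$p_j=\psi_m(\hat\beta_j,|\beta_j^{(m-1)}|)+2\lambda_2\hat\beta_j.$$

In particular $aR_1\ge\lambda_2\hat S\ge0$. This implies $\bar y_1>1/2$ and

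$$\hat S\le S_0:=a^{-1}\operatorname{logit}\bar y_1,\qquad \lambda_2\hat S\le\Lambda S_0,\qquad\Lambda:=\min\{\lambda_2,N\}.$$

Note that $S_0=2b+O_p(n^{-1/2})=(2t+o_p(1))\delta$.

Suppose also that $e_2>0$, so that all three block means exceed $1/2$. We claim that $\beta_1^{(m)}\ge|\beta_2^{(m)}|$ at every step. This holds at step zero. Given $\beta$, define $\beta'$ by $\eta_k(\beta')=|\eta_k(\beta)|$ for all $k$. Then

$$|\beta_1'|=\max\{|\beta_1|,|\beta_2|\},\qquad|\beta_2'|=\min\{|\beta_1|,|\beta_2|\},\qquad|\beta_3'|\le|\beta_3|.$$

By the induction hypothesis and the monotonicity of $\psi_m$, the penalty at $\beta'$ is no larger than at $\beta$. Replacing a negative $\eta_k$ by $|\eta_k|$ lowers the loss by $N|\eta_k|(2\bar y_k-1)>0$. So every global minimizer has $S,D\ge0$, which proves the claim.

The claim gives $p_1-p_2\le2\lambda_2\hat D$. By (7) and (10),

$$\delta e_2+\delta TR_3\le(N\delta^2/4+\Lambda)S_0.\tag{15}$$

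In case 1, the argument of Step 1 above, applied to coordinate 3, gives $\lambda_2=o_p(\sqrt n)=o_p(N\delta^2)$. Exchanging coordinates 1 and 2 handles $e_2<0$. So correct signs require $2|e_2|/\sqrt N\le t/\sqrt3+o_p(1)$.

In case 2, if $\eta_3\le1/2$ then $R_3\ge N/10$. Otherwise, w.h.p., $\hat\beta_3\ge1/2-T\delta S_0\ge1/4$ and $R_3\ge\lambda_2/2$. In both situations $R_3\ge\Lambda/10$, so $\delta TR_3\ge\Lambda S_0$ w.h.p. By (15), correct signs require $2e_2/\sqrt N\le t/\sqrt3+o_p(1)$.

Both conclusions follow from $2e_2/\sqrt N\xrightarrow{d}N(0,1)$. ∎

In case 1 the third predictor is orthogonal to the pair. If it is estimated efficiently and $b=o(n^{-1/4})$, the probability of giving both members of the pair the correct sign tends to zero. Case 2 shows that giving up efficiency does not help in general. It concerns only signs, so it also covers the rescaled estimator of [4].

### 3.3 Both properties at the optimal signal level

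We now let $d$ and $A$ vary with $n$, with $|A|\le s$ and $s=s_n\ge1$. We keep (B1), and replace (B2) and (B3) by one weaker condition.

**(C)** There are constants $L<\infty$ and $\theta\in[0,1)$ such that, for all $u\in\mathbb R^d$,

$$-\operatorname{sgn}(\beta_0)^Tu\le L\sqrt{s/n}\,\|Xu\|+\theta\|u_{A^c}\|_1.$$

This is a form of the source condition used in inverse problems [15]. It allows the active columns $X_A$ to be linearly dependent. By (5), it holds with $\theta=0$ whenever (B2) holds and the coefficients in each group share a sign; they need not be equal. It also holds with $\theta=1/3$ under the usual compatibility condition [16], namely $\|u_A\|_1\le L\sqrt{s/n}\|Xu\|$ whenever $\|u_{A^c}\|_1\le3\|u_A\|_1$.

**Theorem 3 (the barrier elastic net).** Assume (B1) and (C). Put $r=\sqrt{\log(ed)/n}$, and suppose that $\omega:=(b/(s^2r))^{1/3}\to\infty$. In (3), take

$$\lambda_1=\omega nr,\qquad\lambda_2=\frac{nr}{s},\qquad\lambda_2^*=\frac{\sqrt n}{\omega\sqrt s},\qquad\tau=\omega^2sr.$$

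Then the following hold.

1. *Sign recovery:* $P(\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0)\to1$.
2. *Efficiency:* if also $X_A^TX_A\succeq\kappa nI$, then $\sqrt n\|\hat\beta-\beta^o\|\xrightarrow{p}0$, where $\beta^o$ is the maximum likelihood estimator on the true support.
3. *Optimality:* for fixed $d$, with $s=d$, the estimator has both properties of Definition 1 whenever $b\sqrt n\to\infty$. Moreover, $\hat\beta_j/\beta_{0j}\xrightarrow{p}1$ on $A$ along every admissible sequence. No estimator has both properties unless $b\sqrt n\to\infty$.

The proof adapts the argument by which the central path of a linear program stays away from the boundary of the optimal face [17]. Barbara, Jourani and Vaiter [18] used interior point methods to compute lasso-type solutions of maximal support. Here the logarithmic term must also dominate the sampling noise while adding negligible bias.

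**Proof.** The tuning satisfies

$$s\tau=b/\omega,\qquad\lambda_2\tau=\lambda_1^2/n\ge\omega^2,\qquad\lambda_2^*\tau\ge\omega,\qquad\lambda_2^*\ge\omega^2s.\tag{16}$$

The last inequality uses $\sqrt n\ge1/r\ge\omega^3s^2$. Define

$$\Psi(\beta)=\sum_{j\in A}\frac{|\beta_{0j}|}{\tau+(\beta_j\operatorname{sgn}\beta_{0j})_+}.$$

If $\beta_j\operatorname{sgn}\beta_{0j}\le\tau$ for some $j\in A$, then $\Psi(\beta)\ge\omega s/2$. So the bound $\Psi=O_p(s)$ implies that, w.h.p., all active coefficients have the correct sign and exceed $\tau$ in size.

For $t_0>0$ and any $t$,

$$(\phi'(t)-1)(t-t_0)\ge\tau\Big(\frac{t_0}{\tau+t_+}-1\Big).$$

Indeed, the left side equals $\tau(t_0-t)/(\tau+t)$ for $t\ge0$, and is at least $t_0$ for $t<0$. Using symmetry for negative coefficients and $t\phi'(t)\ge0$ for null ones, we obtain, for $\beta=\beta_0+u$,

$$\sum_j\phi'(\beta_j)u_j\ge\operatorname{sgn}(\beta_0)^Tu+\tau(\Psi(\beta)-s).\tag{17}$$

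Let $P_A$ be the projection onto the column space of $X_A$, and let $X_j$ be the $j$th column of $X$. Put $Z_A=\|P_A\varepsilon\|$ and $Z'=\max_j|X_j^T(I-P_A)\varepsilon|$. Then

$$\xi^Tu\le Z_A\|Xu\|+Z'\|u_{A^c}\|_1.\tag{18}$$

We have $EZ_A^2\le s/4$. By Hoeffding's inequality and a union bound, both $Z'$ and $\|\xi\|_\infty$ are $O_p(nr)=o_p(\lambda_1)$.

*The first stage.* Comparing the objective at $\tilde\beta$ and at $\beta_0$ gives

$$\lambda_1\|\tilde\beta\|_1\le(\lambda_1+\lambda_2)M+\|\xi\|_\infty(\|\tilde\beta\|_1+M).$$

Hence $\|\tilde\beta\|_1\le2M$ w.h.p., and (4) applies to $u=\tilde\beta-\beta_0$. Every subgradient $g$ of $\|\cdot\|_1$ at $\tilde\beta$ satisfies $g^Tu\ge\operatorname{sgn}(\beta_0)^Tu+\|u_{A^c}\|_1$.

Multiply the KKT equation by $u$, apply (4), (17), (18) and (C), and complete the square in $\|Xu\|$. This gives

$$\big((1-\theta)\lambda_1-\theta\lambda_2-Z'\big)\|u_{A^c}\|_1+\lambda_2\tau\Psi(\tilde\beta)\le\lambda_2\tau s+\frac{\big(Z_A+L(\lambda_1+\lambda_2)\sqrt{s/n}\big)^2}{4c}.$$

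By (16), the right side is $O_p(\lambda_2\tau s)$. Therefore

$$\Psi(\tilde\beta)=O_p(s),\qquad\|\tilde\beta_{A^c}\|_1=O_p(\tau/\omega).$$

Thus w.h.p. the threshold in (3) retains exactly $A$.

*The second stage.* Let $u$ be supported on $A$ with $\|u\|_1=3M+4$. Since $|t|/2-\tau\le\phi(t)\le|t|$ and $s\tau\le1$ eventually, moving from $\beta_0$ to $\beta_0+u$ increases $\sum_j\phi$ by at least one. By (4) and (18), it increases the objective by at least $\lambda_2^*-Z_A^2/(4c)$, which is positive w.h.p. by (16). By convexity, $\|\hat\beta-\beta_0\|_1<3M+4$ w.h.p.

The same KKT calculation, now without the $\ell_1$ term, gives

$$\lambda_2^*\tau\Psi(\hat\beta)\le\lambda_2^*\tau s+(Z_A+L/\omega)^2/(4c).$$

Hence $\Psi(\hat\beta)=O_p(s)$, which proves part 1.

For part 2, let $u$ be supported on $A$ with $\|u\|_1=1$. Then $\|Xu\|\ge\sqrt{\kappa n/s}$, while $Z_A=o_p(\sqrt{n/s})$. By (4) and convexity, $\beta^o$ exists and satisfies $\|\beta^o-\beta_0\|_1<1$ w.h.p. Strong convexity on the segment from $\beta^o$ to $\hat\beta$ gives a constant $c'>0$ with

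$$c'n\|\hat\beta-\beta^o\|\le\|\nabla_Al(\hat\beta)\|\le\lambda_2^*\sqrt s=\sqrt n/\omega.$$

For part 3, admissible sequences satisfy (C). Parts 1 and 2, with the classical asymptotic normality of $\beta^o$, give the two properties. The converse is (8).

It remains to treat the ratios. The vector $(\phi'(\beta_{0j}))_j$ is constant on groups. Multiplying the second-stage stationarity equation by $\hat\beta-\beta_0$ and using (4) and (5) gives

$$\lambda_2^*\sum_{j\in A}\big(\phi'(\hat\beta_j)-\phi'(\beta_{0j})\big)(\hat\beta_j-\beta_{0j})=O_p(1).$$

When the signs are correct, the $j$th summand equals $\tau(q_j-1)^2/q_j$, where $q_j=(\tau+|\hat\beta_j|)/(\tau+|\beta_{0j}|)$. Since $\lambda_2^*\tau\to\infty$, we have $q_j\xrightarrow{p}1$. Since $\tau=o(b)$, it follows that $\hat\beta_j/\beta_{0j}\xrightarrow{p}1$. ∎

## 4. Conclusion

AEN-LR has the oracle property and selects whole groups exactly under (T1)–(T3). For $\gamma\ge1$, these conditions can be met precisely when the signal is of larger order than $n^{-1/4}$. For $\gamma<1$, a stronger signal is needed. No ridge hybrid improves on the exponent $1/4$, whereas the barrier elastic net attains the optimal exponent $1/2$.

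The exact characterization is for fixed dimension and deterministic tuning. The $n^{-1/4}$ lower bound does not cover fusion penalties or methods that cluster the columns first [19]. The tuning in Theorem 3 uses a lower bound on the signal and an upper bound on the sparsity, and we do not know whether its factor $s^2$ is necessary.
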